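# On the Number of Duplications That Can Remain Unbridged in Diploid and Polyploid Genome Assembly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahajan, Jain and Kashyap found a wide gap between their lower bound for diploid genome assembly and the requirements of standard algorithms, which must bridge the double repeats. We show that the lower bound is far from tight in their model of error-free reads and haplotypes of equal length $h$. Consider duplications, that is, homozygous two-copy repeats, that occupy disjoint regions. At every ploidy $p\ge2$, at most $\log_2h$ of them can remain unbridged, and this is tight up to $O(\log\log h)$. If the distances between copies are independent and uniform on an interval of $D$ integers, ambiguity appears with high probability once the number of unbridged duplications exceeds
$$(1+\epsilon)\,\frac{(p-1)\ln D}{\ln\binom{2p-1}{p}} .$$
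This threshold is sharp for genomes with no other long repeats, provided for $p\ge4$ that the distances are much larger than $D$. For diploids it is $\log_3D$, whereas the known conditions allow about $\sqrt D$. We also determine the optimal coverage for a class of diploid genomes, and a range of read lengths, on which the known lower bound reduces to the Lander-Waterman bound. It is half the coverage derived for the de Bruijn graph algorithm.

## I. Introduction

*De novo* genome assembly recovers an unknown genome from reads sampled at unknown positions. The Lander-Waterman analysis [2] gives the number of reads needed to cover the genome. Covering is not enough when the genome has long repeats, because different genomes may then explain the reads equally well.

For haploid genomes this obstruction is well understood. Ukkonen [3] identified triple and interleaved repeats as the source of ambiguity. Bresler *et al.* [4] turned these patterns into lower bounds on read length and coverage. The algorithms in [4], [5] come close to those bounds and tolerate any number of unbridged double repeats that do not interleave.

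Mahajan, Jain and Kashyap [1] extended this framework to diploid genomes. Their lower bound adds one pattern to the haploid ones, namely two repeats between the haplotypes that have the same offset. The algorithms they analyze need essentially all double repeats to be bridged. They suggest that better algorithms may account for the gap, and they ask about polyploid genomes. The equal-offset pattern also appears in work of Levick and Shomorony [6] on several random strings. Bankevich [7] allows constraints on chromosome lengths in a general model of assembly.

In this paper, we determine how far the lower bound of [1] can be raised. An unbridged duplication lets a segment move from one haplotype to another without changing the reads. One such move is ruled out because it makes the haplotype lengths unequal, but the effects of many moves can cancel. We obtain the following results.

**(a) Arbitrary spacings.** We give an arithmetic condition on duplications with disjoint spans. It is necessary for every genome, and it characterizes ambiguity in genomes with no other long repeats (Claims 1 and 2). It allows at most $\log_2h$ unbridged duplications, which is nearly attained at all ploidies at once (Claim 4).

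**(b) Random spacings.** Our main result (Claim 5) concerns spacings that are independent and uniform on an interval of $D$ integers. The condition then has a sharp threshold at $\log_{b_p}D$ duplications, where
$$b_p=\binom{2p-1}{p}^{1/(p-1)},\qquad b_2=3,\quad b_3=\sqrt{10},\quad b_4=35^{1/3},\ \dots$$
increases strictly to $4$. The lower bound on assembly holds for every interval. For $p\ge4$, the matching statement assumes that $D$ is small compared with the spacings.

**(c) Coverage.** We consider nearly identical diploid haplotypes that are individually free of long repeats and share substrings of length at most $\alpha L$, where $L$ is the read length and $1/2<\alpha<1$. Under growth conditions on $L$, the optimal normalized coverage is $1/(2(1-\alpha))$ (Claim 9). The bounds in [1] are $1$ and $1/(1-\alpha)$.

For $p=2$, our condition asks for distinct subset sums, and the bound in (a) uses the classical pigeonhole argument for such sets [8]. The arXiv source of [1] has a commented-out remark that extends the equal-offset pattern to signed sums, and the diploid case of Claim 1 is of that kind. The constant $3$ in (b) is the known threshold for equal subset sums of random integers [9]. Random number partitioning [10]–[12] is a related problem in which every integer is used once. Here every integer is used $p$ times, and the trivial partition must be excluded. To our knowledge, the threshold for $p\ge3$ and the consequences for assembly are new.

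## II. Preliminaries

### A. Notations and Definitions

A genome of ploidy $p$ is a tuple $\mathcal H=(\mathcal H_1,\dots,\mathcal H_p)$ of circular strings of length $h$ over $\{\mathtt A,\mathtt C,\mathtt G,\mathtt T\}$. The strings are indexed by common *loci* modulo $h$. A locus is *heterozygous* if the haplotypes do not all agree there. A *phasing* is a circular string that carries, at each locus, a letter that some haplotype has there.

Reads are error-free and have length $L\le h$. They are sampled independently and uniformly from the $ph$ starting positions. The *$L$-spectrum* is the multiset of all $ph$ substrings of length $L$. An assembler is given the reads, $p$ and $h$.

An output $(\mathcal G_1,\dots,\mathcal G_p)$ is *correct* for $\mathcal H$ if its strings can be rotated separately so that every locus carries the same multiset of letters as in $\mathcal H$. For $p=2$, this is equivalence up to switch errors as defined in [1].

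A read *bridges* a substring of the genome if it covers that substring and one more letter on each side. A repeat is bridged if one of its copies is. The necessary conditions of [1] are as follows.

- **I1)** Triple and interleaved repeats within a haplotype must be bridged.
- **I2)** Of two separated double repeats between the haplotypes that have the same offset, one must be bridged. The offset is the position of the copy on $\mathcal H_2$ minus the position of the copy on $\mathcal H_1$.
- **I3)** The reads must cover the genome.

A *duplication* is a string $R$ that occurs at two loci $x$ and $x+d$ in every haplotype, with $d>|R|$, and occurs nowhere else in any phasing. Its *spacing* is $d$ and its *span* is $[x,x+d+|R|)$. No assumption is made about heterozygous loci outside the two copies.

For $k\ge2$, a genome is *$k$-plain* if it has duplications $R_1,\dots,R_m$, each of length at least $k$ and with disjoint spans, such that:

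- **P1)** If a $k$-mer occurs at two different loci, on any haplotypes, then the two occurrences are at corresponding positions inside the two copies of some $R_j$.
- **P2)** No spacing $d_j$ satisfies $h=ad_j$ for an integer $a\le p$.

Let $d_1,\dots,d_t$ be positive integers. A *redistribution* is a $p\times t$ matrix of nonnegative integers with
$$\sum_i a_{ij}=p\quad\text{for all }j,\qquad \sum_j a_{ij}d_j=\sum_jd_j\quad\text{for all }i. \tag{1}$$
The integers are *$p$-rigid* if the all-ones matrix is the only redistribution. Appending ones shows that a sublist of a $p$-rigid list is $p$-rigid, and that a $(p+1)$-rigid list is $p$-rigid. A list is $2$-rigid exactly when its $2^t$ subset sums are distinct.

### B. Problem Statement

We ask how many duplications with disjoint spans can be left unbridged, and what this implies for read length and coverage. The *critical read length* $L^*(\mathcal H)$ is the least $L$ for which every genome with the same ploidy, length and $L$-spectrum is a correct output for $\mathcal H$.

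## III. An Information-Theoretic Necessary Condition

We add the following condition to I1–I3.

- **I4)** If some duplications have disjoint spans and their spacings are not $p$-rigid, then one of them must be bridged.

For duplications, Condition I2 is the special case of two equal spacings. Condition I4 also depends on the ploidy. Spacings proportional to the Conway-Guy set $3,5,6,7$ are $2$-rigid. They are not $3$-rigid, since
$$7+7+7=5+5+5+6=3+3+3+6+6 .$$

### A. Proof of the necessity of Condition I4

**Claim 1.** *Let $R_1,\dots,R_t$ be duplications of $\mathcal H$ with disjoint spans, whose spacings are not $p$-rigid. There is a genome $\mathcal H'$ of the same ploidy and length such that:*

*(a) every set of reads from $\mathcal H$ that bridges no $R_j$ has the same likelihood under $\mathcal H$ and $\mathcal H'$;*

*(b) no output is correct for both genomes.*

*In particular, if every $|R_j|\ge L-1$, then at any coverage every assembler fails with probability at least $1/2$ on one of the two genomes.*

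*Proof.* Necessarily $t\ge2$. Number the duplications clockwise, with the first copy of $R_1$ at locus $0$. Cut each haplotype at the start of every copy:
$$\mathcal H_i=Y_{i1}Z_{i1}Y_{i2}Z_{i2}\cdots Y_{it}Z_{it}.$$
Here $|Y_{ij}|=d_j$, and both $Y_{ij}$ and $Z_{ij}$ begin with $R_j$.

Take a redistribution other than the all-ones matrix. For each $j$, deal out the $p$ pieces $Y_{1j},\dots,Y_{pj}$ so that haplotype $i$ receives $a_{ij}$ of them, placed consecutively before $Z_{ij}$. By (1), this gives a genome $\mathcal H'$ whose haplotypes have length $h$.

(a) The two genomes consist of the same pieces. In both, $Y_{ij}$ is followed by $R_j$ and $Z_{ij}$ is followed by $R_{j+1}$, with cyclic indices.

Suppose that an occurrence of a read starts in some piece and extends past the duplication that follows the piece. The read then contains that duplication away from both of its own ends, so it bridges a copy wherever it occurs in $\mathcal H$. Hence, for a read that bridges no $R_j$, every occurrence in either genome lies within a piece and the duplication following it. Such a read occurs equally often in both genomes.

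(b) Let $z=|Z_{it}|$, which does not depend on $i$. Every haplotype of $\mathcal H'$ has $R_t$ at locus $h-z$ and $R_1$ at locus $0$. Suppose that $\mathcal G$ is correct for both genomes, and rotate its strings to match $\mathcal H'$. Each $\mathcal G_i$ then has $R_t$ and $R_1$ at these same loci.

Each $\mathcal G_i$ is also a rotation of a phasing of $\mathcal H$. In a phasing, the clockwise distances from a copy of $R_t$ to a copy of $R_1$ are $z$, $z+d_1$, $z+d_t$ and $z+d_1+d_t$, all smaller than $h$. Only one pair of copies is at distance $z$, so the rotation is trivial.

Thus $\mathcal H$ and $\mathcal H'$ carry the same letters at every locus, and every $\mathcal H'_i$ is a phasing of $\mathcal H$. But some $a_{ij}\ge2$, so some $\mathcal H'_i$ contains $R_j$ three times. This contradicts the definition of a duplication. ∎

### B. Proof of sufficiency for plain genomes

**Claim 2.** *Let $\mathcal H$ be $k$-plain and let $L>k$. Suppose that those $R_j$ with $|R_j|\ge L-1$ have $p$-rigid spacings. Then every genome with the same ploidy, length and $L$-spectrum is a correct output for $\mathcal H$.*

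*Proof.* Let $J=\{j:|R_j|\ge L-1\}$. Apply P1 to consecutive, overlapping $k$-mers. It follows that a string of length $L-1$ or $L$ can occur at two different loci only at corresponding positions inside the copies of some $R_j$ with $j\in J$.

Start with a directed cycle on the loci, with an edge $e_x$ from $x$ to $x+1$. Identify $x$ with $x+d_j$ whenever the window of length $L-1$ at $x$ lies in the first copy of $R_j$. Identify $e_x$ with $e_{x+d_j}$ whenever the window of length $L$ does.

The resulting graph has a main cycle of length $h-\sum_{j\in J}d_j$. For each $j\in J$ it also has a side cycle of length $d_j$, which shares one path with the main cycle. Each of these cycles has an edge that was not identified with another.

Every $(L-1)$-mer of $\mathcal H$ determines a vertex, and every $L$-mer determines an edge. Let $\mathcal H'$ have the same spectrum. Its haplotypes trace $p$ closed walks of length $h$, which together use every unidentified edge exactly $p$ times.

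A walk confined to one side cycle would give $h=ad_j$ with $a\le p$, contrary to P2. Every walk therefore goes round the main cycle at least once, and hence exactly once. Let $a_{ij}$ be the number of laps that walk $i$ makes round side cycle $j$. These numbers satisfy (1), so they all equal $1$.

All haplotypes of both genomes thus follow the same walk, and we rotate those of $\mathcal H'$ to start at the same point of it. If $e_x$ is unidentified, then in both genomes the letters at locus $x$ are the first letters of the $p$ members of the spectrum that determine $e_x$. If $e_x$ is identified, all $L$-mers that determine it are equal. In either case the letters at $x$ agree. ∎

Plain genomes exist with essentially arbitrary parameters.

**Claim 3.** *Let $\kappa=\lceil\log_2h\rceil$ and $k=2\kappa$. Suppose that $l_j\ge k$, $d_j\ge l_j+k$ and $\sum_j(d_j+l_j+k)\le h$. Then there is a homozygous genome that satisfies P1 and has duplications of lengths $l_j$ and spacings $d_j$ with disjoint spans.*

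*Proof.* Cut disjoint pieces $R_j,V_j,U_j$, each of length at least $\kappa$, from a de Bruijn sequence of order $\kappa$ over $\{\mathtt C,\mathtt G\}$. No $\kappa$-mer occurs twice among the pieces. Let every haplotype be
$$\prod_j R_j\,\mathtt T\,V_j\,\mathtt T\,R_j\,\mathtt A\,U_j\,\mathtt A ,$$
with piece lengths chosen to give the required $l_j$, $d_j$ and $h$.

A window of length $2\kappa$ contains $\kappa$ consecutive letters of one piece. These letters identify the piece and the position in it. Only the pieces $R_j$ are used twice, and their two copies have different flanking letters on both sides. This gives P1. ∎

### C. The largest number of unbridged duplications

**Claim 4.** *(a) For $p\ge2$, Condition I4 leaves at most $\log_2h$ duplications with disjoint spans unbridged.*

*(b) Let $h$ be a large prime and let $2\lceil\log_2h\rceil<L\le h/(8\log_2h)$. There is a string of length $h$ with*
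$$t=\lfloor\log_2h-2\log_2\log_2h\rfloor-3$$
*duplications of length $L-1$ with disjoint spans, whose homozygous genome has $L^*\le L$ at every ploidy.*

*Proof.* (a) Rigid spacings have distinct subset sums, and these sums lie in $\{0,\dots,h-1\}$.

(b) Let $k=2\lceil\log_2h\rceil$ and $B=t2^t+L-1+k$. Take $d_j=B+2^j$ for $0\le j<t$. Claim 3 applies, and P2 holds because $h$ is prime. By Claim 2, it remains to prove rigidity.

In a nontrivial redistribution, the rows other than all-ones have average sum $t$. One such row $(a_j)$ therefore has $\sum_j a_j\le t$. By (1),
$$B\Big(t-\sum_ja_j\Big)=\sum_ja_j2^j-(2^t-1)<B .$$
Hence $\sum_j a_j=t$ and $\sum_j a_j2^j=2^t-1$. The only way to write $2^t-1$ as a sum of $t$ powers of two is its binary expansion. So the row is all-ones, a contradiction. ∎

## IV. Necessary and Sufficient Conditions for Random Spacings

Put $c_p=\binom{2p-1}{p}$, so that $c_p=b_p^{\,p-1}$. We have $c_1=1$, and the ratios $c_{p+1}/c_p=4-2/(p+1)$ increase strictly to $4$. So do their geometric means $b_p$.

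### A. The threshold

**Claim 5.** *Fix $p\ge2$ and $\epsilon>0$. Let $d_1,\dots,d_t$ be independent and uniform on $\{M,\dots,M+D-1\}$, where $M\ge1$ may depend on $D$. Put $t_p=\log_{b_p}D$. As $D\to\infty$:*

*(a) If $t\ge(1+\epsilon)t_p$, then with probability tending to $1$ the list is not $p$-rigid.*

*(b) If $t\le(1-\epsilon)t_p$, and either $p\le3$ or $D/M\to0$, then with probability tending to $1$ the list is $p$-rigid.*

By Claims 1 and 2, part (a) is a lower bound for every genome that has such unbridged duplications with disjoint spans. Part (b) shows that this bound is sharp for plain genomes.

### B. Proof of necessity: Claim 5(a)

Let $q=p-1$. A column with sum $p$ is determined by the vector $(a_1-1,\dots,a_q-1)\in\mathbb Z^q$. Let $\Delta$ be the set of these vectors. It has $c_p$ elements, including $0$ and the signed unit vectors $\pm\mathbf e_i$. We must find $x_1,\dots,x_t\in\Delta$, not all zero, with $\sum_j d_jx_j=0$.

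Permuting the $p$ entries of a column gives a linear action of the symmetric group on $\mathbb R^q$ that preserves $\Delta$. This is the standard representation, which is irreducible. The points of $\Delta$ sum to zero.

We first produce many distinct sums and then use a few more spacings to cancel one of them. The comparison of entropies with dimensions follows the study of random linear codes in [13]. The proof of the next claim is the Harder-Narasimhan argument [14]. We write $\operatorname{Ent}$ for entropy in nats.

**Claim 6.** *Let $\xi$ be uniform on $\Delta$. Every subspace $V\subseteq\mathbb R^q$ of codimension $r$ satisfies $\operatorname{Ent}(\xi\bmod V)\ge r\ln b_p$.*

*Proof.* Let $f(V)=\operatorname{Ent}(\xi\bmod V)-\operatorname{codim}(V)\ln b_p$. This function takes finitely many values.

The variable $\xi\bmod(U\cap V)$ is equivalent to the pair $(\xi\bmod U,\ \xi\bmod V)$. The variable $\xi\bmod(U+V)$ is a function of either member of that pair. Therefore
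$$f(U\cap V)+f(U+V)\le f(U)+f(V).$$
The minimizers of $f$ are thus closed under sums, so there is a unique largest one. It is invariant under the symmetric group, and hence equals $\{0\}$ or $\mathbb R^q$. Since $f$ vanishes at both, its minimum is $0$. ∎

Let $n$ be the least multiple of $c_p$ with $n\ge t_p$, and let $c=c_p+2q+1$.

**Claim 7.** *With probability tending to $1$, there is a set $B\subseteq\mathbb Z^q$ with the following properties.*

- *$|B|\ge D^qn^{-c}$.*
- *$B$ lies in a cube of side $D$ that meets $[-n^{2/3}D,n^{2/3}D]^q$.*
- *Every point of $B$ equals $\sum_{j\le n}d_jx_j$ for some $x_j\in\Delta$, not all zero.*

*Proof.* Let $\Omega\subseteq\Delta^n$ consist of the sequences in which all points of $\Delta$ appear equally often. This is the largest type class, so $|\Omega|\ge c_p^{\,n}(n+1)^{-c_p}$. For $x\in\Omega$, put
$$W(x)=\sum_j d_jx_j=\sum_j(d_j-M)x_j .$$
Let $X$ and $X'$ be independent and uniform on $\Omega$.

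Fix a subspace $V$ of codimension $r$. Given $X$, the number of $X'$ with $X_j-X'_j\in V$ for all $j$ is a product of multinomial coefficients, one for each coset of $V$. By Claim 6, this product is at most
$$\exp\big(n\operatorname{Ent}(\xi\mid\xi\bmod V)\big)\le c_p^{\,n}b_p^{-rn}\le c_p^{\,n}D^{-r}.$$
So the differences $X_j-X'_j$ span $V$ with probability at most $(n+1)^{c_p}D^{-r}$.

If they do span $V$, the equation $W(X)=W(X')$ determines $q-r$ of the spacings from the others. It then has probability at most $D^{-(q-r)}$.

Only $O_p(1)$ subspaces are spanned by differences of points of $\Delta$. Hence $\Pr(W(X)=W(X'))=O(n^{c_p}D^{-q})$. By Markov's inequality, with probability tending to $1$ the spacings satisfy
$$\Pr\big(W(X)=W(X')\mid d_1,\dots,d_n\big)\le n^{c_p+1}D^{-q}. \tag{2}$$

Fix such spacings. For a given coordinate, the entries of $X_1,\dots,X_n$ are a random permutation of a list with sum zero, so they are negatively correlated. Also $0\le d_j-M<D$. Each coordinate of $W(X)$ therefore has mean $0$ and variance at most $np^2D^2$.

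By Chebyshev's inequality, $W(X)$ lies in $[-n^{2/3}D,n^{2/3}D]^q$ with probability at least $1/2$ for large $n$. This box is covered by at most $(3n^{2/3})^q$ cubes of side $D$. For large $n$, one of them has probability at least $n^{-q}$.

Let $B$ be the set of values of $W$ in that cube. The Cauchy-Schwarz inequality and (2) give $n^{-2q}\le|B|\,n^{c_p+1}D^{-q}$. ∎

*Proof of Claim 5(a).* Group the spacings after the first $n$ into pairs. Giving the two members $d,d'$ of a pair the vectors $\pm\mathbf e_i$ and $\mp\mathbf e_i$ adds $\pm v\mathbf e_i$ to the sum, where $v=d-d'$. Unused spacings receive the vector $0$. The differences $v$ are independent, and their distribution does not depend on $M$.

*Moving $B$ near the origin.* Reserve $\lceil n^{3/4}\rceil$ pairs for each coordinate. We have $|v|<D$ and $\mathbb E|v|=(D^2-1)/(3D)\ge D/4$. With probability tending to $1$, the values $|v|$ reserved for each coordinate therefore sum to more than $(n^{2/3}+1)D$.

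Use these pairs one at a time to move a fixed point of $B$ towards the origin, stopping in each coordinate when it is within $D$ of zero. This gives a translate $B'\subseteq[-2D,2D]^q$ of $B$, all of whose points are sums of the required form. We condition on $B'$.

*Cancelling a point of $B'$.* Let $s=\lceil(\ln n)^2\rceil$. A *trial* uses fresh differences $v_{ij}$, for $i\le q$ and $j\le2s$. For an $s$-element subset $S\subseteq\{1,\dots,2s\}$, put
$$y_S=\Big(\sum_{j\in S}v_{ij}\Big)_{i\le q}.$$
Let $Z$ count the subsets with $-y_S\in B'$. If $Z>0$, we have the required relation. For large $n$,
$$\mu:=\binom{2s}{s}\frac{|B'|}{D^q}\ge2^sn^{-c}\ge1 .$$

Each coordinate of $y_S$ is a centred sum of $2s$ independent uniform variables. Its distribution is symmetric and log-concave, and it is supported in $(-sD,sD)$. By the Berry-Esseen theorem, its absolute value exceeds $2D$ with probability at least $1/2$ when $s$ is large. Some integer outside $[-2D,2D]$, and hence every integer inside, therefore has probability at least $1/(4sD)$. The coordinates are independent, so
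$$\mathbb EZ\ge\mu(4s)^{-q}.$$

Every value of a single $v_{ij}$ has probability at most $1/D$, so $\Pr(-y_S\in B')\le|B'|/D^q$. For $S\ne S'$, choose $j\in S\setminus S'$ and $j'\in S'\setminus S$. Condition on all differences whose second index is neither $j$ nor $j'$. Then $y_S$ and $y_{S'}$ are independent, and each takes any given value with probability at most $D^{-q}$. Hence $\mathbb EZ^2\le\mu+\mu^2\le2\mu^2$, and
$$\Pr(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\tfrac12(4s)^{-2q}.$$

Among $\lceil\sqrt n\rceil$ independent trials, one succeeds with probability tending to $1$. The whole construction uses $n+O(n^{3/4})\le t$ spacings. ∎

### C. Proof of sufficiency: Claim 5(b)

A union bound over all matrices is too weak, because a matrix of low rank satisfies (1) with comparatively high probability. We count minimal submatrices instead. The tool is the LYM inequality for multisets [15], whose short proof we include.

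Write $|a|$ for the sum of the entries of a vector $a$, and put
$$F_r(x)=\prod_{i=1}^r\Big(1+\frac xi\Big).$$
For an integer $x\ge0$, this is the number of vectors in $\mathbb Z_{\ge0}^{r+1}$ with sum $x$.

**Claim 8.** *Let $E\subseteq\mathbb Z_{\ge0}^{r+1}$ be an antichain in the coordinatewise order, and let $\eta\ge0$. At most $((1+\eta)b_{r+1})^{rt}$ matrices have $t$ columns, all in $E$, and total sum at most $(1+\eta)(r+1)t$.*

*Proof.* Run a Pólya urn that starts with one ball of each of $r+1$ colours. After $x$ draws, the vector counting the added balls is uniform on the $F_r(x)$ vectors with sum $x$. The successive vectors form a chain, which meets $E$ at most once. Thus $\sum_{a\in E}1/F_r(|a|)\le1$, and so
$$\sum_{a_1,\dots,a_t\in E}\ \prod_{j=1}^t\frac1{F_r(|a_j|)}\le1 .$$

The function $\ln F_r$ is increasing and concave. For each matrix being counted,
$$\prod_jF_r(|a_j|)\le F_r\big((1+\eta)(r+1)\big)^t\le\Big((1+\eta)^r\tbinom{2r+1}{r}\Big)^t .$$
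Since $\binom{2r+1}{r}=b_{r+1}^{\,r}$, the claim follows. ∎

*Proof of Claim 5(b).* Suppose that a nontrivial redistribution exists. Subtract $1$ from every entry, and call the resulting rows *centred*. The centred rows sum to zero and are not all zero.

Choose a minimal set of nonzero centred rows that has a linear dependence with positive coefficients $w_i$. Let it have $r+1$ rows, where $1\le r\le p-1$. These rows have rank exactly $r$. Otherwise, subtracting a suitable multiple of a second dependence would give a positive dependence on fewer rows.

Let $Q$ be the corresponding submatrix of the redistribution. It has three properties.

1. Every column $a$ of $Q$ satisfies $\sum_iw_ia_i=\sum_iw_i$. The set $E$ of its columns is therefore an antichain in $\{0,\dots,p\}^{r+1}$. There are $O_p(1)$ possibilities for $E$.
2. By (1), each row of $Q$ has sum at most $(1+\eta)t$, where $\eta=D/M$.
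3. The rows of $Q$ satisfy the second equation in (1). For a fixed $Q$ whose centred rows have rank $r$, this has probability at most $D^{-r}$.

Claim 8 and the inequality $b_{r+1}\le b_p$ now give
$$\Pr(\text{not }p\text{-rigid})\le O_p(1)\sum_{r=1}^{p-1}\left(\frac{((1+\eta)b_p)^t}{D}\right)^{r}.$$
If $\eta\to0$ and $t\le(1-\epsilon)t_p$, the expression in parentheses is at most $D^{-\epsilon+o(1)}$.

For $p\le3$, the factor $1+\eta$ can be dropped. If $r=1$, then $E$ contains only $(1,1)$, at most one column with first entry $0$, and at most one with second entry $0$. Each $E$ then gives at most $3^t$ matrices. If $r=2$, then $Q$ is the whole redistribution, and there are at most $10^t=b_3^{2t}$ choices. ∎

## V. Read Length and Coverage Requirements

### A. Read length

Consider a $k$-plain genome whose duplications have lengths $l_1\ge l_2\ge\dots\ge l_m$, with $m\ge2t_p$. Let the spacings be random as in Claim 5, with $p\le3$ or $D/M\to0$. For fixed $0<\epsilon<1$, Claims 1, 2 and 5 give, with probability tending to $1$,
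$$l_{\lceil(1+\epsilon)t_p\rceil}+2\ \le\ L^*\ \le\ l_{\lfloor(1-\epsilon)t_p\rfloor+1}+2 .$$

For $p=2$, we can compare this with [1]. The de Bruijn graph algorithm requires $L\ge l_1+2$. Condition I1 involves no pattern whose repeats all have length at least $k$. Condition I2 involves such a pattern only when two spacings coincide, which has probability at most $t^2/(2D)$ among the $t$ longest duplications. So with high probability the known conditions allow any $t=o(\sqrt D)$, while the true threshold is $\log_3D$.

For example, let $l_j=\lceil l_1j^{-\gamma}\rceil$ with $\gamma>0$ fixed and $m=\lceil\sqrt D\rceil$. The read length required by the algorithm then exceeds $L^*$ by a factor of only $(1+o(1))(\log_3D)^\gamma$. The lower bound from I1 and I2 falls short of $L^*$ by a factor of at least $D^{\gamma/2-o(1)}$.

### B. Coverage

The same exchange of segments determines the optimal coverage on a class of diploid genomes. Fix an integer $g\ge2$, let $h$ be a multiple of $g$, and put $k=2g\lceil\log_2h\rceil$. Let $\mathcal C$ consist of the diploid genomes with at most $2h/g$ heterozygous loci that satisfy the following conditions.

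- **C1)** No $k$-mer occurs twice in one haplotype.
- **C2)** Every common substring of the two haplotypes has length at most $l$.
- **C3)** Maximal common substrings of length at least $k$ have distinct offsets.

On this class, every pattern in I1 or I2 contains a repeat shorter than $k$. When $k=o(L)$, the lower bound of [1] therefore reduces to the Lander-Waterman bound.

**Claim 9.** *Let $h\to\infty$ and $l/L\to\alpha\in(1/2,1)$. Suppose that $\nu=h/L$ satisfies $\nu^3=o(h)$ and $\ln\nu/\ln\ln h\to\infty$. Fix $\epsilon>0$ and put*
$$N^*=\frac{h\ln\nu}{L-l}.$$

*(a) With at most $(1-\epsilon)N^*$ reads, the worst-case success probability on $\mathcal C$ of every assembler tends to $0$.*

*(b) With at least $(1+\epsilon)N^*$ reads, a polynomial-time assembler succeeds with probability tending to $1$, uniformly on $\mathcal C$.*

The proof is in the Appendix. The Lander-Waterman number of reads is $(2+o(1))\nu\ln\nu$. Normalizing by it gives the following comparison on $\mathcal C$.

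| Bound | Normalized coverage |
|---|---|
| Lower bound of [1] | $1$ |
| Optimum (Claim 9) | $1/(2(1-\alpha))$ |
| de Bruijn graph algorithm, as analyzed in [1] | $1/(1-\alpha)$ |

To first order, $N^*$ is the number of reads that bridges all of $\Theta(\nu)$ double repeats of length $l$. This is the first term of the coverage requirement derived in [1] for the greedy algorithm. On this class, no algorithm can improve that term to first order.

## VI. Conclusions and Future Work

The known necessary conditions miss an obstruction that has no haploid counterpart. Only logarithmically many duplications with disjoint spans can remain unbridged. For random spacings, we obtained the exact constant under the assumptions of Claim 5, and it decreases with every added haplotype. In the settings of Section V, requiring all double repeats to be bridged costs little or nothing.

These results use the equal-length model of [1]. The alternative genome in Claim 1 may have many more heterozygous loci than the true one, so a prior bound on heterozygosity can exclude it. Claim 9 already includes such a bound. We have not evaluated Condition I4 on real genomes.

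Two questions remain. The first is whether the assumption $D/M\to0$ can be removed from Claim 5(b) for $p\ge4$. The second is to find the corresponding threshold for duplications with nested spans.

## Appendix: Coverage Analysis

### A. Proof of Claim 9(a)

*A family of strings.* Put $\kappa=\lceil\log_2h\rceil$, $m=\lfloor\nu/2\rfloor$ and $l'=\lfloor l/g\rfloor-1$. For $\sigma\in\{\pm1\}^m$ with $\sigma_m=1$, consider the two circular strings
$$\prod_{j=1}^mR_jX_j^{\sigma_j}\qquad\text{and}\qquad\prod_{j=1}^mR_jX_j^{-\sigma_j},$$
where $X_j^+=\mathtt A\,U_j\,\mathtt A$ and $X_j^-=\mathtt T\,V_j\,\mathtt T$. As in Claim 3, the $R_j,U_j,V_j$ are disjoint pieces of a de Bruijn sequence of order $\kappa$ over $\{\mathtt C,\mathtt G\}$. We take $|R_j|=l'$. For $j<m$, we take $|V_j|=\kappa$ and $|U_j|=\kappa+a_j$, with $1\le a_j\le m^2$.

Up to sign, the offset of $R_j$ is $\sum_{i<j}\sigma_ia_i$. If the $a_i$ are independent and uniform, then for each $\sigma$ these $m$ offsets are distinct with probability at least $1-\binom m2/m^2\ge1/2$. Fix the $a_i$ so that the offsets are distinct for at least half of all $\sigma$.

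Among those $\sigma$, keep the ones that give the most frequent value of $\sum_{i<m}\sigma_ia_i$. This sum takes at most $2m^3+1$ values, so we obtain a set $\mathcal F$ with
$$|\mathcal F|\ge\frac{2^m}{12m^3}.$$
Since $m^3=o(h)$, a single choice of $|U_m|,|V_m|\ge\kappa$ makes both strings have length $h/g$ for every $\sigma\in\mathcal F$. The offsets also remain distinct modulo $h/g$.

*The genomes.* Replace every letter $x$ by $\mathtt A^{g-1}x$, and rotate the second string by one position. The result is a genome $\mathcal H^\sigma$ with at most $2h/g$ heterozygous loci.

A window of length $k$ contains $\kappa$ consecutive original letters of one piece. They differ from $\mathtt A$ and identify the piece and the position in it. Hence C1 holds.

The maximal common substrings of length at least $k$ are the $m$ expanded strings $R_j$, each followed by $\mathtt A^{g-1}$. They have length $l_0=gl'+g-1\in[l-g,l]$ and distinct offsets. Thus $\mathcal H^\sigma\in\mathcal C$.

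The letters other than $\mathtt A$ occupy different residue classes modulo $g$ on the two haplotypes. The multisets of letters at the loci therefore determine $\sigma$. An output has $h^2$ pairs of rotations, so it is correct for at most $h^2$ members of the family.

*What the reads reveal.* To sample a read, choose a uniform starting position in the $2m$ expanded segments $R_jX_j^\pm$. This choice does not depend on $\sigma$.

A read starting in $R_jX_j^\pm$ depends on $\sigma$ only if it bridges repeat $j+1$, with cyclic indices. Since $L<2l_0$ for large $h$, it then depends only on the product $\sigma_j\sigma_{j+1}$.

Fix the starting positions and the assembler's random choices, and let $T$ be the number of unbridged repeats. As $\sigma$ varies, there are at most $2^{m-T}$ possible read sets. The fraction of $\mathcal F$ on which the assembler succeeds is therefore at most
$$\frac{h^22^{m-T}}{|\mathcal F|}\le12m^3h^22^{-T}. \tag{3}$$

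One read bridges a given repeat with probability $\pi=(L-l_0-1)/h$, and no read bridges two repeats. With $N\le(1-\epsilon)N^*$ reads,
$$\mathbb ET=m(1-\pi)^N\ge\nu^{\epsilon-o(1)}.$$
The events that different repeats are unbridged are negatively correlated, because $(1-2\pi)^N\le(1-\pi)^{2N}$. By Chebyshev's inequality, $T\ge\mathbb ET/2$ with probability tending to $1$.

Our assumption on $\nu$ gives $\mathbb ET/\ln h\to\infty$, so (3) tends to $0$. The average success probability over $\mathcal F$ tends to $0$, and hence so does the minimum. ∎

### B. Proof of Claim 9(b)

We use the SimpleBridging procedure of [4]. Choose $\delta>0$ with $(1+\epsilon)(1-2\delta)>1$, and let $K=\lceil\delta L\rceil$. For large $h$, we have $K>2k$ and $NL/(2h)\ge(1+\epsilon)\ln\nu$.

Divide the loci of each haplotype into $O(\nu)$ intervals of length at most $\delta L/2$. For each interval, at least $(1-2\delta)L$ starting positions give a read that contains every $(K+1)$-mer starting in that interval. A union bound shows that all $(K+1)$-mers are observed, except with probability $O(\nu^{1-(1+\epsilon)(1-2\delta)})=o(1)$.

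By C1, two distinct maximal common substrings overlap in fewer than $k$ positions on the first haplotype. So at most $h/(K-k)=O(\nu)$ of them have length at least $K$. By C2, each is unbridged with probability at most
$$e^{-N(L-l-1)/h}\le\nu^{-1-\epsilon+o(1)} .$$
With probability tending to $1$, all of them are bridged.

In the de Bruijn graph on $K$-mers, the haplotypes are two simple cycles. They meet in disjoint paths, which spell these common substrings. Each such path has two entering and two leaving edges. A bridging read pairs one entering edge with one leaving edge, which also pairs the other two. Following these pairings recovers both haplotypes. ∎
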